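\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}

\title{Sharp Regret Bounds for Combinatorial Thompson Sampling\\ with Probabilistically Triggered Arms}
\author{Claude}
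\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study combinatorial Thompson sampling (CTS) with Beta priors, an exact oracle and probabilistically triggered arms. Under triggering probability modulated smoothness with constants $B_i$, the best known regret bound for CTS is $O(\log\tilde K\sum_iB_i^2\log T/\Delta_i)$ plus a constant that grows with $1/p^*$. Here $\tilde K$ is the size of the largest triggering set, $\Delta_i$ is the minimum gap of base arm $i$, and $p^*$ is the smallest nonzero triggering probability. We prove that the regret is at most $\sum_iB_i^2\log T/(2\Delta_i)+o(\log T)$ for a class of expected rewards that includes all multilinear and all convex ones. No algorithm improves on the constant $1/2$. For general Lipschitz rewards, we show that CTS does incur the factor $\log\tilde K$. We also give a finite-time bound in which no term depends on $p^*$, which answers a question of Perrault. For monotone rewards, shifting the posterior samples upward makes the additive constant polynomial and preserves the constant $1/2$.
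\end{abstract}

\section{INTRODUCTION}

In a multi-armed bandit (MAB), a learner repeatedly chooses among arms with unknown reward distributions, and its regret is its expected loss relative to the best arm. For Bernoulli arms the smallest attainable coefficient of $\log T$ in the regret is known \cite{lai}, and Thompson sampling \cite{thompson} attains it \cite{kaufmann,agrawal}.

In the combinatorial MAB (CMAB), the learner selects a \emph{super arm} made of up to $K$ out of $m$ \emph{base arms} and observes their outcomes. Wang and Chen \cite{wang18} proved an $O(K\sum_i\log T/\Delta_i)$ bound for combinatorial Thompson sampling (CTS) with independent outcomes and Lipschitz rewards. Perrault et al.\ \cite{perrault20} reduced the factor $K$ to $\log^2K$. Both bounds have an additive constant that is exponential in the size of the optimal super arm, and CTS cannot avoid such a constant \cite{wang18,zhang21}. For linear rewards, Zhang and Combes \cite{zhang24} obtained a polynomial constant, with a factor $\log K$ in the leading term, by sampling from Gaussians with inflated variance.

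In CMAB with probabilistically triggered arms (PTAs) \cite{chen16}, the selected super arm triggers a random set of base arms. H\"uy\"uk and Tekin \cite{huyuk} proved that CTS has regret $O(\tilde K\sum_iB^2\log T/(p_i\Delta_i))$ for $B$-Lipschitz rewards, where $p_i$ is the smallest nonzero triggering probability of base arm $i$. They asked whether the triggering probability modulated (TPM) smoothness of \cite{wang17} removes the dependence on $p^*=\min_ip_i$. Perrault \cite{perrault22} settled this for the leading term, with the bound $O(\log\tilde K\sum_iB_i^2\log T/\Delta_i)$. To our knowledge this is the best bound for CTS to date. Its additive constant still depends on $1/p^*$, and \cite{perrault22} suggests that a different technique should remove this dependence.

The analyses of optimistic algorithms for PTAs in \cite{liu22} also lose at least a factor $\log\tilde K$. That paper avoids the factor without triggering, under a variance modulated smoothness condition. Algorithms that explicitly solve the Graves--Lai program \cite{graves} are asymptotically optimal on every linear CMAB instance \cite{cuvelier}, but they need more than an oracle call per round. Gopalan et al.\ \cite{gopalan} bound the number of suboptimal plays of Thompson sampling by an optimization over paths of play counts, for priors with finite support. Gap-free bounds for Gaussian variants of CTS are studied in \cite{huang}.

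Our results are as follows.
\begin{itemize}
\item The asymptotic regret of CTS is at most $\sum_iB_i^2\log T/(2\Delta_i)$ under TPM smoothness, and at most $\sum_iB^2\log T/(2p_i\Delta_i)$ under Lipschitz continuity (Theorem~\ref{t:asym}). The constant $1/2$ is optimal. We need a nondegeneracy condition, which holds for all multilinear and all convex rewards.
\item Without that condition, CTS can lose a factor $\log\tilde K$ (Theorem~\ref{t:lower}).
\item Under TPM smoothness alone, CTS has a finite-time bound that is entirely free of $p^*$ (Theorem~\ref{t:finite}).
\item For monotone rewards, a shifted version of CTS obeys both upper bounds, with a polynomial additive constant.
\end{itemize}

Section~\ref{s:model} gives the model and Section~\ref{s:alg} the algorithm. Section~\ref{s:regret} contains the regret analysis. Section~\ref{s:examples} treats cascading bandits and tightness, and Section~\ref{s:conc} concludes. The lemmas and Theorem~\ref{t:lower} are proved in the supplemental document.

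\section{PROBLEM FORMULATION}\label{s:model}

We use the model and most of the notation of \cite{huyuk}. There are base arms $[m]$ and a finite set $\cI$ of super arms. Round $t$ proceeds as follows.
\begin{itemize}
\item The learner chooses $S(t)\in\cI$.
\item An outcome vector $\bX(t)\in[0,1]^m$ is drawn from $D$, independently of the past. The distribution $D$ is an unknown member of a known class $\mathcal D$, and has mean $\bmu$.
\item A random set $S'(t)\supseteq S(t)$ is triggered. The learner sees $X_i(t)$ for $i\in S'(t)$ and earns $R(S'(t),\bX(t))$.
\end{itemize}

\begin{assumption}\label{a:ind}
$D$ is a product distribution, and base arms are triggered one at a time. Whether to stop, and which base arm to trigger next, is determined by $S(t)$, the outcomes of the base arms already triggered in round $t$, and a fresh independent random seed.
\end{assumption}

This covers outcome-independent triggering, cascading feedback and the independent cascade model. Some restriction of this kind is needed for the observed outcomes to be unbiased. One is implicit in the use of Hoeffding's inequality in \cite{huyuk}, and \cite{perrault22} assumes that an outcome does not depend on whether its arm is triggered. The sequential form above is formally stronger than the latter.

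Let $p_i^S$ be the probability that $S$ triggers $i$ under $D$. Put $\tilde S:=\{i:p_i^S>0\}$, $\tilde K:=\max_S|\tilde S|$, $p_i:=\min_{S:i\in\tilde S}p_i^S$ and $p^*:=\min_ip_i$.

\begin{assumption}\label{a:rew}
There is a known function $r:\cI\times[0,1]^m\to\mathbb R$ such that, under any distribution in $\mathcal D$ with mean $\bth$, the expected reward of $S$ is $r(S,\bth)$.
\end{assumption}

\begin{assumption}\label{a:smooth}
There are $B_i\ge0$ and $q_i\in(0,1]$ such that, for all $S\in\cI$ and $\bth\in[0,1]^m$,
\[
|r(S,\bth)-r(S,\bmu)|\le\sum_{i=1}^mb_i^S|\theta_i-\mu_i|,\qquad b_i^S:=B_i\min\{1,p_i^S/q_i\}.
\]
\end{assumption}

The Lipschitz condition of \cite{huyuk} gives Assumption~\ref{a:smooth} with $B_i=B$ and $q_i=p_i$. TPM smoothness \cite{wang17,perrault22} gives it with $q_i=1$.

Let $r^*:=\max_Sr(S,\bmu)$, $\Delta_S:=r^*-r(S,\bmu)$ and $\OPT:=\{S:\Delta_S=0\}$. We suppose that $\OPT\ne\cI$. Let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest positive gaps, and let $\Delta_i:=\min\{\Delta_S:S\notin\OPT,\ i\in\tilde S\}$. If this set is empty, base arm $i$ contributes zero to all sums involving $\Delta_i$. Fix $S^*\in\OPT$ with the smallest triggering set, and put $\tilde k^*:=|\tilde S^*|$. Let $F:=\bigcap_{S\in\OPT}\tilde S$. The regret is
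\[
\Reg(T):=\E\Big[\sum_{t=1}^T\Delta_{S(t)}\Big].
\]

The last two assumptions are used only where stated.

\begin{assumption}[No plateau]\label{a:plateau}
Each $r(S,\cdot)$ is continuous. Moreover, let $S\notin\OPT$, $r(S,\bth)=r^*$ and $J:=\{i\in\tilde S:\theta_i\ne\mu_i\}$. If $\bth_J\in(0,1)^J$, then $\bth_J$ is not a local maximum of $g:=r(S,(\,\cdot\,,\bth_{J^c}))$.
\end{assumption}

Given Assumption~\ref{a:smooth}, this holds if each $r(S,\cdot)$ is multilinear, or continuous and convex. Indeed, Assumption~\ref{a:smooth} gives $g(\bmu_J)=r(S,\bmu)<g(\bth_J)$. A multilinear $g$ is then a nonconstant harmonic polynomial, so it has no interior local maximum. A convex $g$ increases strictly along the ray from $\bmu_J$ once the ray has passed $\bth_J$.

In particular, \emph{Assumption~\ref{a:plateau} is automatic when $\mathcal D$ contains all products of Bernoulli distributions}, because expectations under such products are multilinear in the means. Linear rewards, cascading bandits and influence maximization are all covered.

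\begin{assumption}[Monotonicity]\label{a:mono}
Each $r(S,\cdot)$ is nondecreasing in every coordinate.
\end{assumption}

\section{THE LEARNING ALGORITHM}\label{s:alg}

The learner has an exact oracle, that is, a measurable map with $\mathrm{Oracle}(\bth)\in\arg\max_Sr(S,\bth)$. Algorithm~\ref{alg} with $\sigma=0$ is CTS as analyzed in \cite{wang18,huyuk,perrault22}. We write CTS$^+$ for Algorithm~\ref{alg} with
\[
\sigma=50\,m\log(28m).
\]
\emph{Every statement about CTS$^+$ presumes Assumption~\ref{a:mono}. No statement about CTS does.} Adding optimism to Thompson sampling is a known idea \cite{may,zhang24,yan}. What matters here is that $\sigma$ does not grow with $t$.

\begin{algorithm}[h]
\caption{Combinatorial Thompson sampling with shift $\sigma$.}\label{alg}
\begin{algorithmic}[1]
\STATE Set $N_i=0$ and $s_i=0$ for all $i\in[m]$
\FOR{$t=1,2,\ldots$}
\STATE Draw $\theta_i(t)\sim\mathrm{Beta}(1+s_i,\,1+N_i-s_i)$ independently for $i\in[m]$
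\STATE Set $\bar\theta_i(t)=\min\{1,\ \theta_i(t)+\sigma/\sqrt{N_i+1}\}$ and play $S(t)=\mathrm{Oracle}(\bar\bth(t))$
\STATE For each $i\in S'(t)$, draw $Y_i(t)\sim\mathrm{Bernoulli}(X_i(t))$, add $Y_i(t)$ to $s_i$, and add $1$ to $N_i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{REGRET ANALYSIS}\label{s:regret}

\subsection{Main Theorems}

Let $\beta:=\max_iB_i/\sqrt{q_i}$ and $b^*:=\sum_ib_i^{S^*}\le\tilde k^*\max_iB_i$, and define
\[
f(t):=20\log t+10m\log(28m)+2m\sigma^2 .
\]
For $0<\gamma\le\Delta_{\min}/2$, put
\[
A_\gamma:=4+\frac{18m^2\beta^2f(1)}{\gamma^2},\qquad
\eta_\gamma:=\min\Big\{1,\frac{\gamma}{3b^*}\Big\},\qquad
\tilde A_\gamma:=A_\gamma\Big(\frac2{\eta_\gamma}\Big)^{\tilde k^*},
\]
\[
U_\gamma:=\begin{cases}245\,\eta_\gamma^{-3}\tilde A_\gamma\log^2(e\tilde A_\gamma)&\text{for CTS},\\
c_0\,A_\gamma^2\log^4(eA_\gamma)&\text{for CTS}^+,\end{cases}
\]
where $c_0$ is an absolute constant.

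\begin{thm}\label{t:finite}
Under Assumptions~\ref{a:ind}--\ref{a:smooth}, both CTS and CTS$^+$ satisfy, for all $T\ge1$,
\[
\Reg(T)\le8\big(2+\log(2\tilde K)\big)f(T)\sum_{i=1}^m\frac{B_i^2}{q_i\Delta_i}+\big(12+U_{\Delta_{\min}/2}\big)\Delta_{\max}.
\]
\end{thm}

\begin{thm}\label{t:asym}
Under Assumptions~\ref{a:ind}--\ref{a:plateau}, both CTS and CTS$^+$ satisfy
\[
\limsup_{T\to\infty}\frac{\Reg(T)}{\log T}\le C(\bmu)\le\sum_{i\notin F}\frac{B_i^2}{2q_i\Delta_i},
\]
where $C(\bmu)$ is defined in \eqref{e:C}. Also, $\limsup_T\sum_{t\le T}\Delta_{S(t)}/\log T\le C(\bmu)$ almost surely.
\end{thm}

\begin{thm}\label{t:lower}
For every integer $J\ge1$ and every $\Delta\in(0,1/8]$, there is an instance with $m=\tilde K=2^J+3J$, $p^*=1$ and all $\Delta_i=\Delta$, which satisfies Assumptions~\ref{a:ind} and~\ref{a:rew}, in which each $r(S,\cdot)$ is a $1$-Lipschitz function of $\bth_{\tilde S}$ in the $l_1$ norm, and on which CTS has
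\[
\limsup_{T\to\infty}\frac{\Reg(T)}{\log T}\ge\frac{m\log\tilde K}{144\,\Delta}.
\]
\end{thm}

The leading term of Theorem~1 in \cite{huyuk} charges base arm $i$ at least $\max_S16B^2|\tilde S|/(p_i\Delta_S)$, where $S$ ranges over the suboptimal super arms that can trigger $i$. Theorem~\ref{t:asym} charges $B^2/(2p_i\Delta_i)$. Under TPM smoothness it charges $B_i^2/(2\Delta_i)$, against $O(B_i^2\log\tilde K/\Delta_i)$ in \cite{perrault22}. Theorems~\ref{t:finite} and~\ref{t:lower} together show that $\log\tilde K$ is the true worst-case factor for CTS when only Lipschitz continuity is assumed.

When all $q_i=1$, the bound of Theorem~\ref{t:finite} stays bounded as $p^*\to0$. This answers the question of \cite{perrault22}. For CTS, the additive constant grows like $\Delta_{\min}^{-(\tilde k^*+5)}$ up to logarithms. The corresponding exponent is $2\tilde k^*+2$ in \cite{huyuk} and $4\tilde k^*+2$ in \cite{perrault20}. For CTS$^+$ the constant is polynomial, as in \cite{zhang24}, but CTS$^+$ also handles nonlinear rewards and PTAs, and its asymptotic regret has no factor $\log\tilde K$.

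\subsection{Preliminaries for the Proof}

Let $\cH_t$ be the $\sigma$-field generated by everything before round $t$. Write $\Pr_t$ and $\E_t$ for conditioning on it, and let $\cH_t^+$ be generated by $\cH_t$ and $\bth(t)$. Let $N_i(t)$ be the number of times $i$ is triggered before round $t$, and let $\hat\mu_i(t)$ be the mean of the corresponding $Y_i$'s, with $\hat\mu_i(t):=\mu_i$ if $N_i(t)=0$. Put $M_i(t):=\sum_{s<t}p_i^{S(s)}$.

Let $\kl$ be the Bernoulli relative entropy. We often use Pinsker's inequality $\kl(x,y)\ge2(x-y)^2$. Define
\[
\varphi_{i,t}(x):=N_i(t)\,\kl(\hat\mu_i(t),x),\qquad G_t(\bth):=\sum_i\varphi_{i,t}(\theta_i),\qquad
W_i(t):=\int_0^1e^{\varphi_{i,t}(\mu_i)-\varphi_{i,t}(x)}dx,
\]
with $0\cdot\infty=0$. Given $\cH_t$, the samples $\theta_i(t)$ are independent, with densities proportional to $e^{-\varphi_{i,t}}$. Each $\varphi_{i,t}$ is convex, nonnegative, zero at $\hat\mu_i(t)$, and almost surely finite at $\mu_i$.

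Put $\delta_i(t):=\bar\theta_i(t)-\mu_i$ and $V(\bth):=\max_Sr(S,\bth)$. We use the events
\begin{align*}
\cG(t)&:=\Big\{\forall s\le t:\ \sum_i(N_i(s)+1)\delta_i(s)^2\le f(t)\ \text{ and }\ \max_i\big(M_i(s)-2N_i(s)\big)\le f(t)\Big\},\\
\cP_\gamma(t)&:=\{V(\bar\bth(t))<r^*-\gamma\}.
\end{align*}
Round $t$ is \emph{$\gamma$-pessimistic} if $\cP_\gamma(t)$ holds. It is \emph{$\gamma$-overestimated} if $r(S(t),\bar\bth(t))\ge r(S(t),\bmu)+\gamma$.

For Theorem~\ref{t:asym}, let $w_i(\bth):=\kl(\mu_i,\theta_i)$. Let $\Theta$ be the set of $\bth$ for which every $w_i(\bth)$ is finite, that is, for which $\theta_i\in(0,1)$ whenever $\theta_i\ne\mu_i$. For $S\notin\OPT$ and a nonnegative vector $\bal=(\alpha_S)_{S\notin\OPT}$, put
\[
\Theta_S:=\{\bth\in\Theta:\bth_F=\bmu_F,\ r(S,\bth)>r^*\},\quad
\nu_i(\bal):=\sum_{S\notin\OPT}\alpha_Sp_i^S,\quad
I_S(\bal):=\inf_{\bth\in\Theta_S}\sum_i\nu_i(\bal)w_i(\bth),
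\]
with $\inf\emptyset=\infty$. Each $I_S$ is nondecreasing and positively homogeneous. Finally,
\begin{equation}\label{e:C}
C(\bmu):=\sup\Big\{\sum_{S\notin\OPT}\alpha_S\Delta_S:\ \bal\ge0,\ I_S(\bal)\le1\text{ whenever }\alpha_S>0\Big\}.
\end{equation}
The constraint says that no super arm in use is explored more than is needed to rule it out.

\subsection{Regret Decomposition}

With $\gamma=\Delta_{\min}/2$, on every sample path
\begin{align}
\sum_{t=1}^T\Delta_{S(t)}&\le\Delta_{\max}\sum_{t=1}^\infty\I\{\neg\cG(t)\}\label{e:d1}\\
&\quad+\Delta_{\max}\sum_{t=1}^\infty\I\{\cP_\gamma(t)\}\label{e:d2}\\
&\quad+\sum_{t=1}^T\Delta_{S(t)}\,\I\{\cG(t)\wedge\neg\cP_\gamma(t)\}.\label{e:d3}
\end{align}
The first two terms are integrable and do not depend on $T$. The third is $O(\log T)$ in $L^2$. These facts give Theorem~\ref{t:finite}, and they reduce Theorem~\ref{t:asym} to a statement about individual sample paths.

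\subsection{Facts and Lemmas}

Assumptions~\ref{a:ind}--\ref{a:smooth} are in force from now on. We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $x$ with probability at most $1/x$.

\begin{fact}\label{f:lr}
For each $\bz\in[0,1]^m$, $L_t(\bz):=e^{G_t(\bmu)-G_t(\bz)}$ is a nonnegative $(\cH_t)$-supermartingale with $L_1(\bz)=1$. The successive observations $Y_i$ of base arm $i$ are an initial segment of an i.i.d.\ Bernoulli$(\mu_i)$ sequence.
\end{fact}

Indeed, by Assumption~\ref{a:ind} each new $Y_i$ is Bernoulli$(\mu_i)$ given all that was revealed before it. It multiplies $L(\bz)$ by $z_i/\mu_i$ if $Y_i=1$ and by $(1-z_i)/(1-\mu_i)$ otherwise, and this factor has conditional mean at most $1$.

\begin{fact}\label{f:count}
Let $E_1,E_2,\ldots$ be events adapted to a filtration, and let $\xi_s$ be the conditional probability of $E_s$ given the preceding $\sigma$-field. With probability at least $1-e^{-x}$, we have $\sum_{s\le t}\xi_s\le2\sum_{s\le t}\I\{E_s\}+2x$ for all $t$. In particular, almost surely this holds for some finite $x$.
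\end{fact}

This is Ville's inequality for $\exp\sum_{s\le t}(\xi_s/2-\I\{E_s\})$, which is a supermartingale because $1-(1-e^{-1})\xi\le e^{-\xi/2}$.

\begin{lemma}\label{l:post}
For all $t$, $i$, $\eta\in(0,1]$ and $y\in[0,1]$:
\begin{itemize}
\item[(a)] $\E_te^{(1-\eta)\varphi_{i,t}(\theta_i(t))}\le1/\eta$, and hence $\E_te^{(1-\eta)G_t(\bth(t))}\le\eta^{-m}$.
\item[(b)] $\Pr_t[|\theta_i(t)-y|\le\eta]\ge\eta\,e^{-\varphi_{i,t}(y)}$.
\item[(c)] $\Pr_t[|\theta_i(t)-\mu_i|\le3\eta]\ge\eta\,(1+W_i(t))^{-(1-\eta)}$.
\item[(d)] For CTS$^+$, there is $g\in[0,G_t(\bmu)]$ such that $\Pr_t[\bar\bth(t)\ge\bmu]\ge\frac12e^{-g+\sigma\sqrt g/4}$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{l:conc}
If $x\ge\max\{1,\frac12\log t\}$, then $\Pr[\max_{s\le t}G_s(\bmu)\ge x]\le e^{1-x}(7x)^{2m}$. Moreover, $\Pr[\neg\cG(t)]\le3/t^2$.
\end{lemma}

\begin{lemma}\label{l:count}
Let $\gamma>0$ and $h_\gamma(t):=3m^2\beta^2f(t)\log(et)/\gamma^2$. On $\cG(t)$:
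\begin{itemize}
\item[(a)] At most $2h_\gamma(t)$ rounds $s\le t$ are $\gamma$-overestimated.
\item[(b)] If round $t$ is $\gamma$-pessimistic, then $S(s)\in\OPT$ in at most $h_\gamma(t)$ rounds $s<t$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{l:pess}
For $0<\gamma\le\Delta_{\min}/2$, we have $\sum_{t=1}^\infty\Pr[\cP_\gamma(t)]\le7+U_\gamma$.
\end{lemma}

\begin{lemma}\label{l:as}
Let $\tau_1<\tau_2<\cdots$ be the rounds with $S(t)\notin\OPT$, and suppose that each $r(S,\cdot)$ is continuous. On a single event of probability one, the following hold.
\begin{itemize}
\item[(a)] $\liminf_tV(\bar\bth(t))\ge r^*$, $|\{j:\tau_j\le t\}|=O(\log^2t)$, and $N_i(t)/\log t\to\infty$ for $i\in F$.
\item[(b)] If $(\tau_j)$ is infinite, then $\sum_{j\le n}\big(\I\{i\in S'(\tau_j)\}-p_i^{S(\tau_j)}\big)=o(n)$ for every $i$.
\item[(c)] If $t_n\to\infty$, $\bar\bth(t_n)\to\bth$, and $x_i$ are finite numbers with $0\le x_i\le w_i(\bth)$, then
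\[
\limsup_n\frac{\sum_iN_i(t_n)x_i}{\log t_n}\le1 .
\]
\item[(d)] For every $\bth\in\Theta$ with $V(\bth)>r^*$,
\[
\liminf_t\frac{\sum_iN_i(t)w_i(\bth)}{\log t}\ge1 .
\]
\end{itemize}
\end{lemma}

\subsection{Main Proof of Theorem~\ref{t:finite}}

\subsubsection{Bounding \eqref{e:d1} and \eqref{e:d2}}

By Lemma~\ref{l:conc}, the mean of \eqref{e:d1} is at most $\Delta_{\max}\sum_t3/t^2\le5\Delta_{\max}$. By Lemma~\ref{l:pess}, the mean of \eqref{e:d2} is at most $(7+U_{\Delta_{\min}/2})\Delta_{\max}$.

\subsubsection{Bounding \eqref{e:d3}}\label{s:main}

Consider a round $t\le T$ that contributes to \eqref{e:d3}. Write $S=S(t)$, $n_i=N_i(t)+1$ and $f=f(T)$. Since $r(S,\bar\bth(t))\ge r^*-\Delta_{\min}/2$, Assumption~\ref{a:smooth} and the Cauchy--Schwarz inequality give
\[
\frac{\Delta_S^2}4\le\Big(\sum_ib_i^S|\delta_i(t)|\Big)^2\le f\sum_{i\in\tilde S}\frac{(b_i^S)^2}{n_i}.
\]
So the numbers $z_i:=4f(b_i^S)^2/(\Delta_Sn_i)$, $i\in\tilde S$, sum to at least $\Delta_S$. Those that are at most $\Delta_S/(2\tilde K)$ sum to at most $\Delta_S/2$. Therefore
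\[
\Delta_S\le2\sum_{i\in\tilde S}\min\{z_i,\Delta_S\}\,\I\{z_i>\Delta_S/(2\tilde K)\}.
\]
Put $\ell_i:=4fB_i^2/\Delta_i^2$. From $b_i^S\le B_i$, $b_i^S\le B_ip_i^S/q_i$ and $\Delta_S\ge\Delta_i$, we get
\[
z_i\le p_i^S\frac{\Delta_i}{q_i}\cdot\frac{\ell_i}{n_i},\qquad
\min\{z_i,\Delta_S\}\le\sqrt{z_i\Delta_S}\le p_i^S\frac{\Delta_i}{q_i}\sqrt{\frac{\ell_i}{n_i}} .
\]
Also, $z_i>\Delta_S/(2\tilde K)$ implies $n_i\le2\tilde K\ell_i$. Hence $\Delta_S\le\sum_ip_i^Sc_i(n_i)$, where
\[
c_i(n):=\frac{2\Delta_i}{q_i}\min\Big\{\frac{\ell_i}n,\sqrt{\frac{\ell_i}n}\Big\}\I\{n\le2\tilde K\ell_i\},\qquad
\sum_{n\ge1}c_i(n)\le\int_0^\infty c_i=\frac{8fB_i^2(2+\log(2\tilde K))}{q_i\Delta_i}.
\]

It follows that \eqref{e:d3} is at most $\sum_i\sum_{n\ge1}c_i(n)Z_{i,n}$, where $Z_{i,n}:=\sum_{t\ge1}\zeta_t$ and $\zeta_t:=p_i^{S(t)}\I\{N_i(t)=n-1\}$. Here $\zeta_t$ is the probability, given $\cH_t^+$, that base arm $i$ is triggered for the $n$th time in round $t$. This happens in at most one round, so $\E[\sum_{s\ge t}\zeta_s\mid\cH_t^+]\le1$. Thus
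\[
\E Z_{i,n}\le1,\qquad\E Z_{i,n}^2\le2\,\E\sum_t\zeta_t\sum_{s\ge t}\zeta_s\le2 .
\]
So the mean of \eqref{e:d3} is at most $\sum_{i,n}c_i(n)$. By Minkowski's inequality, its $L^2$ norm is at most $\sqrt2\sum_{i,n}c_i(n)=O(\log T)$.

\subsubsection{Summing the Bounds}

The three bounds on the means add up to the bound in Theorem~\ref{t:finite}.\qed

\subsection{Main Proof of Theorem~\ref{t:asym}}

\subsubsection{Reduction to a Fluid Limit}

The terms \eqref{e:d1} and \eqref{e:d2} are integrable, and \eqref{e:d3} is $O(\log T)$ in $L^2$. Hence the variables $\sum_{t\le T}\Delta_{S(t)}/\log T$, $T\ge2$, are uniformly integrable. By the reverse Fatou lemma, the almost sure bound implies the bound on $\Reg(T)$.

Fix a sample path in the event of Lemma~\ref{l:as}. We may suppose that $(\tau_j)$ is infinite. Put $R_n:=\sum_{j\le n}\Delta_{S(\tau_j)}$. It suffices to show that $\rho:=\limsup_nR_n/\log\tau_n$ is at most $C(\bmu)$. Suppose that $\rho>0$, and restrict $n$ to a subsequence along which the ratio tends to $\rho$. Since $R_n\le n\Delta_{\max}$, we have $\log\tau_n=O(n)$ along it.

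For $u\in[0,1]$ and $S\notin\OPT$, with $\tau_0:=1$, define
\[
a_S^n(u):=\frac1n\big|\{1\le j\le\lceil un\rceil:S(\tau_j)=S\}\big|,\qquad\lambda^n(u):=\frac1n\log\tau_{\lceil un\rceil}.
\]
These functions are nondecreasing and uniformly bounded. By Helly's selection theorem, along a further subsequence they converge pointwise on $[0,1]$ to nondecreasing functions $a_S$ and $\lambda$ that vanish at $0$. Each $a_S$ is $1$-Lipschitz. Write $\ba=(a_S)_{S\notin\OPT}$.

\subsubsection{The Derivative of the Fluid Limit}

\textbf{Claim.} \emph{Let $\ba$ and $\lambda$ be differentiable at $u\in(0,1)$, and let $a_S'(u)>0$. Then $I_S(\ba'(u))\le\lambda'(u)$.}

\medskip
We have $a_S(v)<a_S(u)$ for every $v<u$. So the last index $j_n\le\lceil un\rceil$ with $S(\tau_{j_n})=S$ exists for large $n$, and $j_n/n\to u$. Put $t_n:=\tau_{j_n}$, so that $\log t_n\le n\lambda^n(u)$. Pass to a subsequence along which $\bar\bth(t_n)$ converges to some $\bth$. Since $r(S,\bar\bth(t_n))=V(\bar\bth(t_n))$, Lemma~\ref{l:as}(a) and continuity give $r(S,\bth)\ge r^*$.

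Fix $v\in(0,u)$ and put $s_n:=\tau_{\lceil vn\rceil}$. Counting only the observations made in suboptimal rounds, Lemma~\ref{l:as}(b) gives
\begin{equation}\label{e:incr}
N_i(t_n)-N_i(s_n)\ge n\,\nu_i\big(\ba(u)-\ba(v)\big)-o(n)\qquad\text{for all }i.
\end{equation}
For $i\in\tilde S$ the coefficient of $n$ is positive, so $N_i(t_n)/\log t_n$ stays bounded away from zero. Lemma~\ref{l:as}(c) then forces $w_i(\bth)<\infty$. For $i\in F$ the same ratio tends to infinity, so Lemma~\ref{l:as}(c) forces $w_i(\bth)=0$.

Next, for each $\varepsilon>0$ we find
\begin{equation}\label{e:perturb}
\bth'\in\Theta_S\quad\text{with}\quad w_i(\bth')\le(1+\varepsilon)w_i(\bth)\text{ for all }i .
\end{equation}
The coordinates in $J=\{i\in\tilde S:\theta_i\ne\mu_i\}$ lie in $(0,1)$ and have $0<w_i(\bth)<\infty$. If $r(S,\bth)=r^*$, Assumption~\ref{a:plateau} gives arbitrarily small changes of these coordinates after which $r(S,\cdot)>r^*$. A small enough change multiplies each $w_i$ by at most $1+\varepsilon$. If $r(S,\bth)>r^*$, no such change is needed. Then move each coordinate with $w_i(\bth)=\infty$ slightly into $(0,1)$, which keeps $r(S,\cdot)>r^*$ by continuity. No coordinate in $F$ has moved, so \eqref{e:perturb} holds.

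Apply Lemma~\ref{l:as}(c) at the rounds $t_n$ with $x_i=w_i(\bth')/(1+\varepsilon)$, and Lemma~\ref{l:as}(d) at the rounds $s_n$:
\[
\sum_iN_i(t_n)w_i(\bth')\le n(1+\varepsilon)\lambda(u)+o(n),\qquad
\sum_iN_i(s_n)w_i(\bth')\ge n\lambda(v)-o(n).
\]
Subtract the second inequality from the first and use \eqref{e:incr}. This gives
\[
I_S\big(\ba(u)-\ba(v)\big)\le\sum_i\nu_i\big(\ba(u)-\ba(v)\big)w_i(\bth')\le(1+\varepsilon)\lambda(u)-\lambda(v).
\]
Letting $\varepsilon\to0$, we obtain
\begin{equation}\label{e:local}
I_S\big(\ba(u)-\ba(v)\big)\le\lambda(u)-\lambda(v)\qquad\text{for all }v\in(0,u).
\end{equation}
For any $\kappa\in(0,1)$ and $v$ close enough to $u$, we have $\ba(u)-\ba(v)\ge\kappa(u-v)\ba'(u)$ in every coordinate. By monotonicity and homogeneity of $I_S$, \eqref{e:local} then gives $\kappa I_S(\ba'(u))\le(\lambda(u)-\lambda(v))/(u-v)$. Letting $v\to u$ and then $\kappa\to1$ proves the claim.

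\subsubsection{Bounding $C(\bmu)$}

Let $\bal$ be feasible in \eqref{e:C}, write $\nu_i=\nu_i(\bal)$, and let $\alpha_S>0$. Then $\nu_i>0$ for $i\in\tilde S$. For $\bth\in\Theta_S$, Assumption~\ref{a:smooth} and the inequalities of Cauchy--Schwarz and Pinsker give
\[
\Delta_S^2\le\Big(\sum_{i\in\tilde S\setminus F}b_i^S|\theta_i-\mu_i|\Big)^2\le\Big(\sum_{i\in\tilde S\setminus F}\frac{(b_i^S)^2}{2\nu_i}\Big)\Big(\sum_i\nu_iw_i(\bth)\Big).
\]
Take the infimum over $\bth$, and use $I_S(\bal)\le1$ and $(b_i^S)^2\le B_i^2p_i^S/q_i$. With $\kappa_i:=B_i^2/(2q_i\Delta_i)$, this yields
\begin{equation}\label{e:charge}
\Delta_S\le\sum_{i\in\tilde S\setminus F}\kappa_i\,\frac{p_i^S}{\nu_i}.
\end{equation}
Multiply by $\alpha_S$ and sum over $S$. Since $\sum_S\alpha_Sp_i^S=\nu_i$, we get $C(\bmu)\le\sum_{i\notin F}\kappa_i$.

\subsubsection{Integrating the Bound}

By the claim, for almost every $u$ and every $\varepsilon>0$, the vector $\ba'(u)/(\lambda'(u)+\varepsilon)$ is feasible in \eqref{e:C}. Hence $\sum_Sa_S'(u)\Delta_S\le C(\bmu)\lambda'(u)$ almost everywhere. As $\ba$ is Lipschitz and $\lambda$ is nondecreasing,
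\[
\Delta_{\min}\le\lim_n\frac{R_n}n=\int_0^1\sum_Sa_S'(u)\Delta_S\,du\le C(\bmu)\lambda(1)=C(\bmu)\lim_n\frac{\log\tau_n}n .
\]
So $\lambda(1)>0$ and $\rho\le C(\bmu)$.\qed

\subsection{Differences from the Analyses in \cite{huyuk} and \cite{perrault22}}

The earlier proofs use the fact that a suboptimal super arm is played only while the evidence against it is below about $\log t$. This is the content of Lemma~\ref{l:as}(c), and a similar constraint underlies \cite{gopalan}. It constrains cumulative counts, and summing over counts produces the harmonic sum, and so the $\log\tilde K$, of Section~\ref{s:main}. We add the opposite inequality, Lemma~\ref{l:as}(d), which is a pathwise form of the lower bound constraint of \cite{lai,graves}. The difference of the two constrains \emph{increments} of the counts, as in \eqref{e:local}. Increments are locally linear at almost every point of the fluid limit, so no harmonic sum appears. Fluid limits are a standard tool from queueing theory \cite{dai}.

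For pessimistic rounds, the analyses descended from \cite{wang18} wait until each base arm in a subset of $\tilde S^*$ has been observed often, which costs $1/p^*$. Lemma~\ref{l:count}(b) only requires that optimal super arms have been \emph{played} often. The plan of first proving that they are is due to \cite{kaufmann} and is also used in \cite{zhang24}. We carry it out with Lemma~\ref{l:post}(c), whose exponent $1-\eta$ makes the waiting time integrable.

Several steps adapt known arguments. Section~\ref{s:main} combines the reverse amortization of \cite{wang17}, in the $\log\tilde K$ form of \cite{liu22,perrault22}, with the exchange of triggering probabilities for triggering events from \cite{liu23}. Lemma~\ref{l:post}(a) is a known property of log-concave densities \cite{fradelizi}. The first part of Lemma~\ref{l:conc} is a variant of an inequality in \cite{magureanu}.

\section{CASCADING BANDITS AND OTHER EXAMPLES}\label{s:examples}

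For Bernoulli outcomes and bounded rewards, no smoothness assumption is needed, and the bound takes the Lai--Robbins form with one term per base arm.

\begin{corollary}\label{c:kl}
Let Assumption~\ref{a:ind} hold, and let $\mathcal D$ be the class of products of Bernoulli distributions. Suppose that $R(S',\bX)\in[0,1]$ depends on $\bX$ only through $\bX_{S'}$. Then CTS and CTS$^+$ satisfy
\[
\limsup_{T\to\infty}\frac{\Reg(T)}{\log T}\le\sum_{i\notin F}\frac{\Delta_i}{\kl(r^*-\Delta_i,\,r^*)}\le\min\Big\{\frac12,\,2r^*\Big\}\sum_{i\notin F}\frac1{\Delta_i}.
\]
\end{corollary}

\begin{proof}
Assumption~\ref{a:rew} holds with multilinear $r$. The event $\{i\in S'\}$ is determined by the seed and the outcomes of the other base arms. Run $S$ under $\bmu$ and under $\bth$ with the same seed, coupling the outcomes so that the $i$th ones differ with probability $|\theta_i-\mu_i|$, independently over $i$. The rewards agree unless some base arm triggered under $\bmu$ has differing outcomes. So Assumption~\ref{a:smooth} holds with $B_i=q_i=1$, and Theorem~\ref{t:asym} applies.

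The relative entropy between the laws of $(\text{seed},S',\bX_{S'})$ under $\bmu$ and $\bth$ is $\sum_ip_i^Sw_i(\bth)$. By data processing, applied to a coin of bias $R$, it is at least $\kl(r(S,\bmu),r(S,\bth))$. Let $\bal$ be feasible in \eqref{e:C} with $\alpha_S>0$, and put $d_S:=\kl(r^*-\Delta_S,r^*)$. For $\bth\in\Theta_S$,
\[
d_S\le\sum_{i\in\tilde S\setminus F}p_i^Sw_i(\bth)\le\Big(\sum_{i\in\tilde S\setminus F}\frac{p_i^S}{\nu_i}\Big)\Big(\sum_i\nu_iw_i(\bth)\Big).
\]
Hence $d_S\le\sum_{i\in\tilde S\setminus F}p_i^S/\nu_i$. By convexity of $\kl$, the ratio $x/\kl(r^*-x,r^*)$ is nonincreasing in $x$. So \eqref{e:charge} holds with $\kappa_i=\Delta_i/\kl(r^*-\Delta_i,r^*)$, and $C(\bmu)\le\sum_{i\notin F}\kappa_i$ as before. The last inequality follows from Pinsker's inequality and from $\kl(x,y)\ge(y-x)^2/(2y)$ for $x<y$.
\end{proof}

Corollary~\ref{c:kl} applies to disjunctive and conjunctive cascading bandits with an arbitrary family of feasible lists \cite{kveton}. The bound involves neither the list length nor the probability of reaching the end of a list. For an ordinary Bernoulli MAB it is the optimal bound of \cite{kaufmann}. In the multi-user problems of \cite{huyuk}, the coupling above applies to each user separately, so Theorem~\ref{t:asym} gives the coefficient $\sum_i1/(2\Delta_i)$.

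\paragraph{The constant $1/2$ is optimal.}
Fix $n\ge1$, $B>0$ and $q\in(0,1]$. Take two super arms, each consisting of one dummy base arm. The first pays the constant $Bn/2+\Delta$. With probability $q$, the second triggers $n$ further Bernoulli$(1/2)$ base arms and pays $B/q$ times the sum of their outcomes. Otherwise it pays nothing. Assumption~\ref{a:smooth} holds with $B_i=B$ and $q_i=q$ on these $n$ base arms, and $B_i=0$ on the dummies. Theorem~\ref{t:asym} gives the coefficient $nB^2/(2q\Delta)$.

This is a two-armed bandit. By \cite{lai}, any policy whose regret is $o(T^a)$ for all $a>0$ and all common means of the $n$ base arms has, for small $\Delta$,
\[
\liminf_T\frac{\Reg(T)}{\log T}\ge\frac{\Delta}{qn\,\kl(\frac12,\frac12+\frac\Delta{Bn})}.
\]
The ratio of the two bounds tends to $1$ as $\Delta\to0$, for every $n$ and $q$.

\section{CONCLUSION}\label{s:conc}

For multilinear or convex rewards, the asymptotic regret of CTS has no factor depending on the size of the triggering sets, and its worst-case constant is the optimal one, $1/2$. For general Lipschitz rewards a factor $\log\tilde K$ is necessary and sufficient. Under TPM smoothness the finite-time regret does not depend on $p^*$, and for monotone rewards a fixed shift removes the exponential constant.

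Our proof gives no rate for the $o(\log T)$ term in Theorem~\ref{t:asym}, which may depend on the whole instance. We also do not claim that $C(\bmu)$ equals the Graves--Lai constant on every instance. Finding a rate, and describing the instances on which CTS is exactly optimal, are left open.

\appendix
\section{SUPPLEMENTAL DOCUMENT}

\subsection{Additional Facts}

\begin{fact}\label{f:solve}
If $t,y\ge1$ and $t\le y\log^2(et)$, then $t\le49\,y\log^2(ey)$.
\end{fact}

Indeed, $\log(et)\le4t^{1/4}$ gives $t\le256y^2$, and hence $\log(et)\le7\log(ey)$.

\subsection{Proof of Lemma~\ref{l:post}}

We drop the indices $i$ and $t$, and write $n=N_i(t)$. The map $x\mapsto(1-\eta)y+\eta x$ sends $[0,1]$ into $[0,1]\cap[y-\eta,y+\eta]$. By this change of variable and convexity of $\varphi$,
\begin{equation}\label{e:homothety}
\int_{[0,1]\cap[y-\eta,y+\eta]}e^{-\varphi}\ \ge\ \eta\,e^{-(1-\eta)\varphi(y)}\int_0^1e^{-\eta\varphi}.
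\end{equation}

(a) Taking $y=\hat\mu$ in \eqref{e:homothety} gives $\int_0^1e^{-\eta\varphi}\le\eta^{-1}\int_0^1e^{-\varphi}$, which is the first claim. The second follows by independence.

(b) Use $e^{-\eta\varphi}\ge e^{-\varphi}$ and $\varphi(y)\ge0$ in \eqref{e:homothety}.

(c) If $|\hat\mu-\mu|\le2\eta$, then (b) with $y=\hat\mu$ shows that the probability is at least $\eta$. Otherwise, consider the points between $\mu$ and $\hat\mu$ whose distance from $\mu$ lies in $[\eta,2\eta]$. They form an interval of length $\eta$. Each equals $(1-l)\mu+l\hat\mu$ for some $l\in[\eta,1]$, so $\varphi\le(1-\eta)\varphi(\mu)$ there. Since $\int_0^1e^{-\varphi}=We^{-\varphi(\mu)}$ and $W\le e^{\varphi(\mu)}$, this interval has probability at least $\eta e^{\eta\varphi(\mu)}/W\ge\eta W^{-(1-\eta)}$.

(d) Let $h:=\sigma/\sqrt{n+1}$, so that $\theta\ge\mu-h$ implies $\bar\theta\ge\mu$. If $n=0$, this always holds. If $n\ge1$, then $h\sqrt{2n}\ge\sigma$, and there are two cases.

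\textbf{Case 1:} $\hat\mu\ge\mu-h/2$. If $\theta<\mu-h$, Pinsker's inequality gives $\varphi(\theta)\ge nh^2/2\ge\sigma^2/4$. By (a) with $\eta=1/2$, this has probability at most $2e^{-\sigma^2/8}\le1/(2m)$.

\textbf{Case 2:} $\hat\mu<\mu-h/2$. Put $g_i:=\varphi(\mu)$, so that $\mu-\hat\mu\le\sqrt{g_i/(2n)}$. Each point of $[\mu-h/2,\mu-h/4]$ equals $(1-l)\mu+l\hat\mu$ with $\sigma/(4\sqrt{g_i})\le l\le1$. So $\varphi\le g_i-\sigma\sqrt{g_i}/4$ on this interval. Also $\int_0^1e^{-\varphi}\le\sqrt{\pi/(2n)}$ by Pinsker's inequality. The interval therefore has probability at least
\[
\frac{\sigma}{4\sqrt\pi}\,e^{-g_i+\sigma\sqrt{g_i}/4}\ge e^{-g_i+\sigma\sqrt{g_i}/4}.
\]

Let $g$ be the sum of the $g_i$ over the base arms in Case 2. Multiply the bounds over all base arms, and use $(1-\frac1{2m})^m\ge\frac12$ and $\sum\sqrt{g_i}\ge\sqrt g$.\qed

\subsection{Proof of Lemma~\ref{l:conc}}

Let $y_j:=x(1+1/x)^{-j}$ for $j=0,\ldots,j_0$, where $j_0$ is the first index with $y_{j_0}\le1/t$. Then $j_0\le1+2x\log(tx)\le1+6x^2$. Let $\mathcal Z_i$ consist of $\mu_i$ and all $z$ with $\kl(z,\mu_i)\in\{y_0,\ldots,y_{j_0}\}$. Then $|\mathcal Z_i|\le5+12x^2\le17x^2$.

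Suppose that $G_s(\bmu)\ge x$ for some $s\le t$. We choose $z_i\in\mathcal Z_i$ as follows. If $\kl(\hat\mu_i(s),\mu_i)<y_{j_0}$, take $z_i=\mu_i$; in this case $\varphi_{i,s}(\mu_i)\le1$. Otherwise, let $y_j$ be the largest level not exceeding $\kl(\hat\mu_i(s),\mu_i)$, and take $z_i$ between $\mu_i$ and $\hat\mu_i(s)$ with $\kl(z_i,\mu_i)=y_j$.

For $z$ between $\mu$ and $\hat\mu$, we have $\kl(\hat\mu,\mu)-\kl(\hat\mu,z)\ge\kl(z,\mu)$. Indeed, the two sides are equal if $z=\hat\mu$, and otherwise their difference is $(\hat\mu-z)\log\frac{z(1-\mu)}{\mu(1-z)}\ge0$. So in both cases
\[
\varphi_{i,s}(\mu_i)-\varphi_{i,s}(z_i)\ge\frac{\min\{\varphi_{i,s}(\mu_i),x\}}{1+1/x}-1 .
\]
Summing over $i$ gives $\log L_s(\bz)\ge x/(1+1/x)-m\ge x-1-m$. By Fact~\ref{f:lr}, Ville's inequality and a union bound over $\bz\in\prod_i\mathcal Z_i$, the probability in question is at most $(17x^2)^me^{1+m-x}\le e^{1-x}(7x)^{2m}$.

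For the second claim, each of the following fails with probability at most $t^{-2}$.
\begin{itemize}
\item $G_s(\bmu)\le4\log t+4m\log(28m)$ for all $s\le t$. This follows from the first claim, since $(7x)^{2m}e^{-x/2}\le(28m/e)^{2m}$.
\item $G_s(\bth(s))\le6\log t+2m\log2$ for all $s\le t$. This follows from Lemma~\ref{l:post}(a) with $\eta=1/2$, Markov's inequality and a union bound.
\item $M_i(s)\le2N_i(s)+2\log(mt^2)$ for all $i$ and $s$. This follows from Fact~\ref{f:count}, since $\Pr[i\in S'(s)\mid\cH_s^+]=p_i^{S(s)}$.
\end{itemize}
Suppose that all three hold. Pinsker's inequality gives $(\theta-\mu)^2\le\kl(\hat\mu,\theta)+\kl(\hat\mu,\mu)$, so for $s\le t$,
\[
\sum_i(N_i(s)+1)(\theta_i(s)-\mu_i)^2\le m+G_s(\bth(s))+G_s(\bmu)\le10\log t+5m\log(28m).
\]
Also $\sum_i(N_i(s)+1)(\bar\theta_i(s)-\theta_i(s))^2\le m\sigma^2$. Thus $\sum_i(N_i(s)+1)\delta_i(s)^2\le f(t)$. As $2\log(mt^2)\le f(t)$, the event $\cG(t)$ holds.\qed

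\subsection{Proof of Lemma~\ref{l:count}}

We have $b_i^S\le\beta\sqrt{p_i^S}$. On $\cG(t)$, since $|\delta_i(s)|\le1$,
\begin{equation}\label{e:M}
\sum_i(1+M_i(s))\delta_i(s)^2\le2f(t)+mf(t)\le3mf(t)\qquad(s\le t).
\end{equation}

(a) If round $s\le t$ is $\gamma$-overestimated, then by the Cauchy--Schwarz inequality and \eqref{e:M},
\[
\gamma^2\le3m\beta^2f(t)\sum_i\frac{p_i^{S(s)}}{1+M_i(s)}\le6m\beta^2f(t)\sum_i\log\frac{1+M_i(s+1)}{1+M_i(s)},
\]
where we used $x\le2\log(1+x)$ on $[0,1]$. The right side is nonnegative for every $s$. Its sum over $s\le t$ is at most $6m^2\beta^2f(t)\log(1+t)\le2\gamma^2h_\gamma(t)$.

(b) Let $\mathcal T$ be the set of rounds $s<t$ with $S(s)\in\OPT$, and let $n=|\mathcal T|$. For $s\in\mathcal T$ we have $r(S(s),\bar\bth(t))\le V(\bar\bth(t))<r(S(s),\bmu)-\gamma$. Sum over $\mathcal T$, and use the Cauchy--Schwarz inequality and \eqref{e:M}:
\[
n\gamma\le\beta\sum_{s\in\mathcal T}\sum_i\sqrt{p_i^{S(s)}}\,|\delta_i(t)|\le\beta\sqrt{nm}\Big(\sum_iM_i(t)\delta_i(t)^2\Big)^{1/2}\le\beta m\sqrt{3nf(t)} .
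\]
Hence $n\le3m^2\beta^2f(t)/\gamma^2\le h_\gamma(t)$.\qed

\subsection{Proof of Lemma~\ref{l:pess}}

We drop the subscript $\gamma$ and put $\xi_s:=\Pr_s[\neg\cP(s)]$. Since $2\gamma\le\Delta_{\min}$, a round that is not pessimistic either plays an optimal super arm or is $\gamma$-overestimated. By Lemma~\ref{l:count}, on $\cG(t)\wedge\cP(t)$ at most $3h(t)$ rounds $s\le t$ are not pessimistic.

Apply Fact~\ref{f:count} with $x=2\log t$ and Lemma~\ref{l:conc}, and note that $f(t)\le f(1)\log(et)$. Outside an exceptional event of probability at most $4/t^2$,
\begin{equation}\label{e:wait}
\cP(t)\quad\Longrightarrow\quad t\min_{s\le t}\xi_s\le6h(t)+4\log t\le A\log^2(et).
\end{equation}
The probabilities of the exceptional events sum to at most $7$.

\textbf{CTS.} If $|\theta_i(s)-\mu_i|\le3\eta$ for all $i\in\tilde S^*$, then $r(S^*,\bth(s))\ge r^*-3\eta b^*\ge r^*-\gamma$. So Lemma~\ref{l:post}(c) gives, for all $s$,
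\[
\xi_s\ge(\eta/2)^{\tilde k^*}\,\overline W^{-(1-\eta)},\qquad\overline W:=\sup_{t\ge1}\prod_{i\in\tilde S^*}\frac{1+W_i(t)}2\ \ge1 .
\]
The product is the average of $L_t(\bz)$ over a random $\bz$ with independent coordinates: for $i\in\tilde S^*$, $z_i$ equals $\mu_i$ or is uniform on $[0,1]$, each with probability $1/2$, and otherwise $z_i=\mu_i$. It is thus a nonnegative supermartingale that starts at $1$, and $\Pr[\log\overline W\ge x]\le e^{-x}$.

By \eqref{e:wait} and Fact~\ref{f:solve} with $y=\tilde A\,\overline W^{1-\eta}$, every pessimistic round $t$ whose exceptional event does not occur satisfies
\[
t\le49\,\tilde A\log^2(e\tilde A)\,\overline W^{1-\eta}(1+\log\overline W)^2 .
\]
The right side therefore bounds the number of such rounds. Its mean is at most $U_\gamma$, because
\[
\E\big[\overline W^{1-\eta}(1+\log\overline W)^2\big]\le\int_0^\infty e^{-\eta x}(1+x)^2dx\le5\eta^{-3}.
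\]

\textbf{CTS$^+$.} Let $t_0:=(392A\log^2(8eA))^2$ and $t>t_0$. By Fact~\ref{f:solve} applied to $\sqrt t$, we have $\sqrt t>8A\log^2(e\sqrt t)\ge2A\log^2(et)$. Hence
\[
y:=\log\frac t{2A\log^2(et)}\ge\frac12\log t\ge1 .
\]
By monotonicity, a round $s$ with $\bar\bth(s)\ge\bmu$ is not pessimistic. So if the conclusion of \eqref{e:wait} holds, Lemma~\ref{l:post}(d) gives $s\le t$ and $g\le G_s(\bmu)$ with $g-\sigma\sqrt g/4\ge y$. Then $g\ge y$, and so $G_s(\bmu)\ge x:=y+\sigma\sqrt y/4$.

We have $7x\le2\sigma y$. Also $2e^2\sigma\le(28m)^3$, so $16m\log(2e^2\sigma)\le\sigma$. Therefore
\[
2m\log(7x)\le2m\log(2\sigma)+4m\sqrt y\le2m\log(2e^2\sigma)\sqrt y\le\sigma\sqrt y/8 .
\]
By Lemma~\ref{l:conc}, the conclusion of \eqref{e:wait} has probability at most
\[
e^{1-y-\sigma\sqrt y/8}\le2eA\,\frac{\log^2(et)}t\,e^{-\sqrt{\log t}} .
\]
The sum of this over $t$ is an absolute constant times $A$. Adding $t_0$ for the first rounds gives at most $c_0A^2\log^4(eA)$ for an absolute constant $c_0$.\qed

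\subsection{Proof of Lemma~\ref{l:as}}

We intersect countably many events of probability one. Constants in this proof may depend on the sample path. By Lemma~\ref{l:conc} and the Borel--Cantelli lemma, $\cG(t)$ holds for all large $t$. By Fact~\ref{f:lr}, the observations of each base arm obey the strong law and the law of the iterated logarithm.

(a) By Lemma~\ref{l:pess}, for each small rational $\gamma$ only finitely many rounds are $\gamma$-pessimistic. This is the first claim. A suboptimal round is pessimistic or overestimated for $\gamma=\Delta_{\min}/2$, so Lemma~\ref{l:count}(a) gives the second. For $i\in F$ it follows that $M_i(t)\ge p_i(t-O(\log^2t))$, and on $\cG(t)$ we have $N_i(t)\ge(M_i(t)-f(t))/2$.

(b) The $\tau_j$ are stopping times for $(\cH_t^+)$. The summands, set to zero when $\tau_j=\infty$, are bounded martingale differences. The claim is the strong law for martingales.

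(c) By Lemma~\ref{l:post}(a), $\Pr[G_t(\bth(t))>(1+\varepsilon)\log t]\le\eta^{-m}t^{-(1-\eta)(1+\varepsilon)}$, which is summable for small $\eta$. Hence $\limsup_tG_t(\bth(t))/\log t\le1$.

If $N_i(t)$ stays bounded, then $N_i(t_n)x_i=O(1)$. Otherwise $\hat\mu_i(t_n)\to\mu_i$, and $\theta_i(t_n)\to\theta_i$ because the shift tends to zero. Since $\kl$ is lower semicontinuous on $[0,1]^2$, for each $\varepsilon\in(0,1)$ we eventually have $\kl(\hat\mu_i(t_n),\theta_i(t_n))\ge(1-\varepsilon)x_i$. Thus $(1-\varepsilon)\sum_iN_i(t_n)x_i\le G_{t_n}(\bth(t_n))+O(1)$, which proves (c).

(d) Fix $\bth\in\Theta$ and $S$ with $r(S,\bth)>r^*$. Put $\Lambda_t:=\sum_iN_i(t)w_i(\bth)$, which is nondecreasing in $t$. For each $\varepsilon>0$,
\begin{equation}\label{e:G}
G_s(\bth)\le(1+\varepsilon)\Lambda_s+\varepsilon\log s+O(1).
\end{equation}
We check this one base arm at a time.
\begin{itemize}
\item If $N_i(s)$ stays bounded, then $\varphi_{i,s}(\theta_i)$ takes finitely many values, all finite.
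\item If $N_i(s)\to\infty$ and $\theta_i\ne\mu_i$, then $\theta_i\in(0,1)$ and $\kl(\hat\mu_i(s),\theta_i)\to w_i(\bth)>0$.
\item If $N_i(s)\to\infty$ and $\theta_i=\mu_i\in(0,1)$, then $\varphi_{i,s}(\mu_i)\le N_i(s)(\hat\mu_i(s)-\mu_i)^2/(\mu_i(1-\mu_i))=O(\log\log s)$.
\item If $\theta_i=\mu_i\in\{0,1\}$, then $\varphi_{i,s}(\mu_i)=0$.
\end{itemize}

By continuity there are $\gamma>0$, $\eta\in(0,1]$ and a box $Q\subseteq[0,1]^m$ with rational corners, such that $r(S,\cdot)\ge r^*+\gamma$ on $Q$ and $Q$ contains every point of $[0,1]^m$ within $l_\infty$ distance $\eta$ of $\bth$. If $\bth(s)\in Q$, then
\[
r(S(s),\bar\bth(s))\ge r(S,\bar\bth(s))\ge r(S,\bth(s))\ge r^*+\gamma,
\]
where the middle step uses monotonicity in the case of CTS$^+$. So round $s$ is $\gamma$-overestimated. By Lemma~\ref{l:count}(a), there are $O(\log^2t)$ such rounds $s\le t$.

The almost sure conclusion of Fact~\ref{f:count} holds simultaneously for all rational boxes. Together with Lemma~\ref{l:post}(b) and \eqref{e:G}, it gives
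\[
O(\log^2t)\ge\sum_{s\le t}\Pr\nolimits_s[\bth(s)\in Q]\ge\sum_{s\le t}\eta^me^{-G_s(\bth)}\ge c\,t^{1-\varepsilon}e^{-(1+\varepsilon)\Lambda_t}
\]
for some $c>0$. So $\liminf_t\Lambda_t/\log t\ge(1-\varepsilon)/(1+\varepsilon)$, and we let $\varepsilon\to0$.\qed

\subsection{Proof of Theorem~\ref{t:lower}}

The posterior sample of a base arm whose outcome is always zero is of order $1/t$, so a Lipschitz reward can use such base arms as a clock. We make CTS explore blocks of sizes $1,2,4,\ldots,2^J$ one after another, and pay for each size.

\textbf{The instance.} There is a set $Z$ of $3J$ clock arms with outcome $0$, and there are $2^J$ ordinary base arms with outcome $1/2$. The class $\mathcal D$ consists of the point masses on $[0,1]^m$. We take $S'(t)=S(t)$ and $R(S,\bX)=r(S,\bX)$, so Assumptions~\ref{a:ind} and~\ref{a:rew} hold. For $j=0,\ldots,J$, partition the ordinary base arms into $2^{J-j}$ \emph{blocks of level $j$}, each of size $2^j$. The super arms are $Z$ and the sets $Z\cup I$, where $I$ is a block.

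Let $T_1=2$, $T_{l+1}=\lceil\exp(T_l^5)\rceil$ and $t_{l,j}:=T_l^{1+j/J}$. Put
\[
E_j:=\bigcup_{l\ge1}\big(T_l^{-3},\,1/t_{l,j}\big),\qquad g_j(x):=\mathrm{dist}(x,\mathbb R\setminus E_j)-\mathrm{dist}(x,E_j).
\]
The function $g_j$ is $1$-Lipschitz, positive on $E_j$, negative outside the closure of $E_j$, and zero at $0$. Set $r(Z,\bth):=0$ and, for a block $I$ of level $j$,
\[
r(Z\cup I,\bth):=g_j(\|\bth_Z\|_\infty)-\max\Big\{0,\ \Delta-\sum_{i\in I}\big(\theta_i-\tfrac12\big)\Big\}.
\]
These functions are $1$-Lipschitz. The super arm $Z$ is optimal, and every other gap is $\Delta$.

The clock samples in round $t$ are independent Beta$(1,t)$ variables. So $\chi_t:=\|\bth_Z(t)\|_\infty$ satisfies
\[
\Pr\nolimits_t[\chi_t\le x]=(1-(1-x)^t)^{3J}\le(tx)^{3J},\qquad\Pr\nolimits_t[\chi_t\ge x]\le3Je^{-tx}.
\]
Below, $N_i(t_{l,j})$ means $N_i(\lfloor t_{l,j}\rfloor)$, and asymptotics are as $l\to\infty$.

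\textbf{Step 1: higher levels are not played early.} Let $j<J$. A block of level above $j$ can be selected only if its sampled reward is nonnegative. This requires $\chi_t\le1/t_{l,j+1}$ or $\chi_t\ge T_{l-1}^{-3}$. The probability that this happens in some round $t\in[T_{l-1}^4,t_{l,j}]$ is at most
\[
T_l^2\cdot T_l^{-3}+6J\,T_{l-1}^3e^{-T_{l-1}},
\]
which is summable in $l$. Let $n_{l,j}$ be the number of plays of level $j$ up to round $T_l^2$. Since $T_{l-1}^4=o(\log T_l)$, almost surely
\begin{equation}\label{e:up}
\sum_{i\notin Z}N_i(t_{l,j})\le\sum_{j'\le j}2^{j'}n_{l,j'}+o(\log T_l).
\end{equation}
For $j=J$, \eqref{e:up} holds trivially.

\textbf{Step 2: each level is explored in its turn.} Fix a block $I$ of level $j$. Put $\eta=\Delta2^{-j}$ and $x=\frac12+2\eta\le\frac34$. If $\chi_t\in E_j$ and $|\theta_i(t)-x|\le\eta$ for all $i\in I$, then $r(Z\cup I,\bth(t))>0$, so round $t$ is suboptimal.

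For $t\in[t_{l,j}/2,t_{l,j}]$, we have $\Pr_t[\chi_t\in E_j]\ge(1-e^{-1/2})^{3J}-T_l^{-3J}$, which is bounded away from zero for large $l$. Also $\kl(\frac12,x)=-\frac12\log(1-16\eta^2)<12\eta^2$. So by the strong law, almost surely $\varphi_{i,t}(x)\le12\eta^2N_i(t)+O(1)$.

By Lemma~\ref{l:as}(a), there are $O(\log^2T_l)$ suboptimal rounds up to $T_l^2$. Lemma~\ref{l:post}(b) and Fact~\ref{f:count}, applied to the suboptimal rounds, now give almost surely
\[
t_{l,j}\exp\Big(-12\eta^2\sum_{i\in I}N_i(t_{l,j})\Big)=O(\log^2T_l).
\]
Take logarithms, use $t_{l,j}\ge T_l$, and sum over the $2^{J-j}$ blocks of level $j$:
\begin{equation}\label{e:down}
\sum_{i\notin Z}N_i(t_{l,j})\ge(1-o(1))\frac{2^{J+j}\log T_l}{12\Delta^2}.
\end{equation}

\textbf{Step 3: summing over levels.} Combine \eqref{e:up} and \eqref{e:down}, multiply by $2^{-j}$, and sum over $j=0,\ldots,J$. Since $\sum_{j\ge j'}2^{j'-j}\le2$, almost surely
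\[
2\sum_{j=0}^Jn_{l,j}\ge(1-o(1))\frac{(J+1)2^J\log T_l}{12\Delta^2}.
\]
Each of these plays costs $\Delta$. By Fatou's lemma,
\[
\liminf_l\frac{\Reg(T_l^2)}{\log(T_l^2)}\ge\frac{(J+1)2^J}{48\Delta}.
\]
Finally, $m=\tilde K\le3\cdot2^J$, so $2^J\ge m/3$ and $J+1\ge\log\tilde K$.\qed

\end{document}
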